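\documentclass[12pt]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\mP}{\mathcal P}
\newcommand{\FS}{\mathcal F}
\newcommand{\GM}{\mathcal S}
\newcommand{\MS}{\mathcal W}
\newcommand{\Ha}{\mathcal H_a}
\newcommand{\id}{\mathrm{Id}}

\title[Rigidity of the composition property]{A two-point proof of the rigidity of the composition property for transport transforms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{transport transforms, linear optimal transport, monotone maps, convexity}

\begin{document}

\begin{abstract}
The linear optimal transport (LOT) transform turns certain deformations of a signal into compositions in the transform domain. Aldroubi, Li and Rohde showed that, in dimension two or higher, only translations and isotropic scalings behave in this way for every signal. We give a short proof of their theorem in which the deformation is never differentiated. If a deformation changes the direction of a single segment, then one explicit signal violates the monotonicity of optimal transport maps at two points. If it changes no direction, then it is a scaling followed by a translation. The proof applies to every reference signal, needs the composition identity only almost everywhere, and does not require the deformation to be a gradient.
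\end{abstract}

\maketitle

\section{Introduction}

A transport transform represents a probability density $p$ on $\R^d$ by the optimal transport map $\widehat p$ that carries a fixed reference density $r$ to $p$. It is known as the Cumulative Distribution Transform when $d=1$ \cite{park} and as the Linear Optimal Transport (LOT) transform when $d\ge2$ \cite{wang}. Much of its use in classification rests on the \emph{composition property} $\widehat{p_h}=h^{-1}\circ\widehat p$, where $p_h$ is the signal $p$ deformed by a diffeomorphism $h$. The right-hand side is linear in $h^{-1}$, so a convex family of inverse deformations produces a convex class of transforms.

On the line, every increasing diffeomorphism has this property for all $p$. Aldroubi, Li and Rohde \cite[Theorem 4.4]{ALR} proved that for $d\geq 2$ only the maps $x\mapsto ax+u$ with $a>0$ do. This rigidity theorem is the central result of \cite{ALR} on the limits of the LOT transform, and it is the one we prove here.

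\subsection{An overview of earlier work}
The composition property is called compatibility by Moosm\"uller and Cloninger \cite{MC}, and it is closely related to the admissible deformations of Boissard, Le Gouic and Loubes \cite{BLL}. Khurana et al.\ \cite{KKCM} study it for a fixed signal by comparing eigenspaces of Jacobians. Both \cite{MC} and \cite{KKCM} quote the rigidity theorem from \cite{ALR}, and we know of no proof other than the original one.

That proof consists of three lemmas and a proposition. It writes $h^{-1}=\nabla\varphi$ and differentiates the composition identity to find that two Hessians commute. A first test signal makes $\nabla^2\varphi$ diagonal. A second, built from a matrix with a suitable simple eigenvector, makes it scalar. Separation of variables then shows that the scalar is constant.

\subsection{Contributions}
We replace this chain by a two-point inequality: an optimal map $F$ satisfies $(F(y)-F(x))\cdot(y-x)\ge0$. The inequality shows directly that $h^{-1}(y)-h^{-1}(z)$ is always parallel to $y-z$, and intersecting two lines finishes the proof. No potential for $h^{-1}$, Hessian, commuting matrices, eigenvectors or differential equations are involved.

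The shorter argument also assumes less. The deformation need not be a gradient, and only its continuity and bijectivity matter. Moreover, the composition identity is used only almost everywhere with respect to the reference, which is the sense in which the transform is defined (cf.\ Remark \ref{rmk:ae}).

Several ingredients are borrowed. Testing on images of $r$ under positive definite matrices is the idea of \cite{ALR}. A two-point example showing that a composition of optimal affine maps need not be optimal appears in \cite[Appendix A.2]{BSS}. The matrix in \eqref{eq:test} is the BFGS update of the identity, familiar from optimization \cite[Chapter 6]{NW}. The last step is the classical argument that a dilatation is determined by the images of two points \cite[Chapter II]{artin}. Our contribution is to combine them into a proof of the rigidity theorem. Apart from Brenier's theorem, which defines the transform, and Fubini's theorem, everything needed is proved below.

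\subsection{Paper organization}
Section \ref{sec:prelim} fixes notation. Section \ref{sec:main} states the theorem and its consequence for convexity, and ends with the proofs. Section \ref{sec:summary} gives a summary.

\section{Preliminaries, Notation and Model Assumptions}\label{sec:prelim}

\subsection{Signals and transforms}
Let $\mP_d$ be the set of compactly supported probability densities on $\R^d$, and write $d\mu_p=p\,dx$ for $p\in\mP_d$. Fix a reference $r\in\mP_d$, and let $\Omega$ be the support of $\mu_r$. Since $\mu_r(\Omega)=1$, the closed set $\Omega$ has positive Lebesgue measure. Its interior may be empty.

The transform $\widehat p$ of $p\in\mP_d$ is the map given by the following theorem; see \cite{brenier} or \cite[Theorem 2.12]{villani}.

\begin{theorem}[Brenier]\label{thm:brenier}
For $p\in\mP_d$, the integral $\int|x-T(x)|^2r(x)\,dx$ has a minimizer $\widehat p$ among the maps $T$ with $T_\#\mu_r=\mu_p$, unique up to $\mu_r$-null sets. Such a map $T$ is the minimizer if and only if it agrees $\mu_r$-a.e.\ with the gradient of a convex function.
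\end{theorem}

\subsection{Monotonicity of optimal transport maps}
If a convex function $\phi$ is differentiable at $x$ and $y$, then adding its two tangent inequalities gives $(\nabla\phi(y)-\nabla\phi(x))\cdot(y-x)\ge0$. Every subset of $\Omega$ of full $\mu_r$-measure is dense in $\Omega$. Hence a \emph{continuous} map $F$ that agrees $\mu_r$-a.e.\ with a transform satisfies
\begin{equation}\label{eq:mono}
\big(F(y)-F(x)\big)\cdot(y-x)\ge0\qquad\text{for all }x,y\in\Omega.
\end{equation}

\subsection{Algebraic generative models}
A $C^1$ diffeomorphism $h$ of $\R^d$ deforms $p\in\mP_d$ into $p_h=|\det J_h|\,(p\circ h)\in\mP_d$, the density of $(h^{-1})_\#\mu_p$. The composition property for $h$ and $p$ is the identity
\begin{equation}\label{eq:comp}
\widehat{p_h}=h^{-1}\circ\widehat p\qquad\mu_r\text{-a.e.}
\end{equation}
For a set $\MS$ of diffeomorphisms, put $\MS^{-1}=\{h^{-1}\mid h\in\MS\}$ and $\widehat\GM_{p,\MS}=\{\widehat{p_h}\mid h\in\MS\}$. As in \cite{ALR}, $\FS_d^G$ denotes the set of $C^1$ diffeomorphisms that are gradients of convex functions, and
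\[
\Ha=\{x\mapsto ax+u\mid a>0,\ u\in\R^d\}.
\]

\section{LOT and the composition property in multi-dimensions}\label{sec:main}

Every $h\in\Ha$ satisfies \eqref{eq:comp} for all $p$, because $a\nabla\phi+u$ is the gradient of a convex function whenever $\phi$ is convex and $a>0$. The main theorem is the converse. The case $\MS\subseteq\FS_d^G$ is \cite[Theorem 4.4]{ALR}.

\begin{theorem}\label{thm:main}
Let $d\ge2$, let $r\in\mP_d$ be any reference, and let $\MS$ be a set of $C^1$ diffeomorphisms of $\R^d$. If \eqref{eq:comp} holds for all $p\in\mP_d$ and all $h\in\MS$, then $\MS\subseteq\Ha$.
\end{theorem}

The convexity criterion \cite[Theorem 4.3]{ALR} for $d\ge2$ follows, and one template is enough to test it.

\begin{corollary}\label{cor:convex}
Under the hypotheses of Theorem \ref{thm:main}, fix any $p\in\mP_d$. Then $\widehat\GM_{p,\MS}$ is convex if and only if $\MS^{-1}$ is convex.
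\end{corollary}

\begin{remark}\label{rmk:ae}
The proof in \cite{ALR} treats \eqref{eq:comp} as an identity on all of $\R^d$ and tests it only with linear maps $\widehat p(x)=Ax$, where $A$ is positive definite. For the almost-everywhere identity these tests do not suffice. If $r$ is the indicator function of $[1,2]^d$, then $A\Omega$ misses the negative orthant, since $x\cdot Ax>0$. A diffeomorphism that moves only points of that orthant therefore passes all of them. This is why the test map below includes a translation.
\end{remark}

\begin{remark}\label{rmk:1d}
For $d=1$ and $\MS\subseteq\FS_1^G$, the identity \eqref{eq:comp} always holds, so convexity of $\MS^{-1}$ gives convexity of every $\widehat\GM_{p,\MS}$ by linearity. The converse, asserted in \cite[Theorem 3.2]{ALR}, fails without a further assumption. Indeed, let $\MS=\FS_1^G\setminus\{\id\}$. For each $p$, some $h\in\MS$ is the identity on an interval containing the support of $p$, so that $p_h=p$. Thus $\widehat\GM_{p,\MS}=\{g\circ\widehat p\mid g\in\FS_1^G\}$, which is convex. However, $\MS^{-1}$ contains the maps $x\mapsto x\pm1$ and not their midpoint.
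\end{remark}

\subsection{Proofs of Section \ref{sec:main}}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $h\in\MS$ and $g=h^{-1}$.

\smallskip
\noindent\emph{Step 1: $g(z+v)-g(z)\in\R v$ for all $z,v\in\R^d$.}
Suppose this fails for some $z,v$. Then $v$ and $w=g(z+v)-g(z)$ are linearly independent, so there is a vector $e$ with
\[
v\cdot e>0>w\cdot e .
\]
Since $\Omega$ has positive Lebesgue measure, Fubini's theorem gives a line parallel to $e$ that contains two points of $\Omega$. After multiplying $e$ by a positive number, we may write them as $x_0$ and $x_0+e$. Let $P$ be the orthogonal projection onto $e^\perp$, and set
\begin{equation}\label{eq:test}
A=P+\frac{vv^{t}}{v\cdot e},\qquad T(x)=z+A(x-x_0).
\end{equation}
Then $Ae=v$, so $T(x_0)=z$ and $T(x_0+e)=z+v$.

The two summands of $A$ are symmetric and positive semidefinite, and their kernels $\R e$ and $v^\perp$ meet only at $0$. So $A$ is positive definite, and $T$ is invertible and is the gradient of a convex quadratic function. By Theorem \ref{thm:brenier}, $T$ is the transform of the signal $p=(r\circ T^{-1})/\det A\in\mP_d$. By \eqref{eq:comp}, the continuous map $g\circ T$ agrees $\mu_r$-a.e.\ with $\widehat{p_h}$. Applying \eqref{eq:mono} to it at $x_0$ and $x_0+e$ gives $w\cdot e\ge0$, a contradiction.

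\smallskip
\noindent\emph{Step 2: $g\in\Ha$.}
Fix $v\ne0$. By Step 1, $g(v)-g(0)=av$ for some $a\in\R$. The map $f(z)=g(z)-g(0)-az$ vanishes at $0$ and at $v$, and it also has the property in Step 1. Therefore
\[
f(z)\in\R z\cap\R(z-v)=\{0\}\qquad\text{for every }z\notin\R v.
\]
These points are dense because $d\ge2$, so $g(z)=az+g(0)$ everywhere. Taking $p=r$ in \eqref{eq:comp} shows that $g$ itself satisfies \eqref{eq:mono}, whence $a\ge0$. Since $g$ is injective, $a>0$. Thus $g$ and its inverse $h$ belong to $\Ha$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:convex}]
By Theorem \ref{thm:main}, $\MS^{-1}$ lies in the vector space of affine maps of $\R^d$. On this space the linear map $g\mapsto g\circ\widehat p$ is injective: if $g\circ\widehat p=0$ holds $\mu_r$-a.e., then $g$ vanishes $\mu_p$-a.e., hence on a set of positive Lebesgue measure, hence everywhere. By \eqref{eq:comp}, this map sends $\MS^{-1}$ onto $\widehat\GM_{p,\MS}$. So one set is convex exactly when the other is.
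\end{proof}

\section{Summary and Open questions}\label{sec:summary}

The rigidity of the composition property already follows from the monotonicity of optimal transport maps at two points. Whenever $h^{-1}$ turns a segment, formula \eqref{eq:test} exhibits an affine image of the reference for which the property fails.

Applications often use deformations that satisfy \eqref{eq:comp} only approximately \cite{MC}. We have not addressed the corresponding quantitative question. If \eqref{eq:comp} holds up to an error $\varepsilon$ in $L^2(\mu_r)$ for a suitable bounded family of test maps \eqref{eq:test}, how close must $h$ be to $\Ha$ on a given ball?

\end{document}
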